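# The Round Complexity of Distributed Optimization under Multiplicative Consensus Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic multi-rate control framework of Zhang, Hong, Dhople and Elia describes random communication by two properties: the consensus signal is unbiased, and its variance is bounded. We determine the best guarantee that follows from these properties when the graph is complete, gradients are exact, and the noise is purely multiplicative with relative variance $B$.

Consider $N$ agents with $L$-smooth nonconvex losses, initial suboptimality at most $\Delta$, and mean squared initial gradient at most $L\Delta$. If $T=L\Delta/\epsilon$ exceeds an absolute constant, the number of rounds needed to reach stationarity gap $\epsilon$ is
$$\Theta\big(T+BT\min\{N,T\}\big).$$
The lower bound holds in sufficiently high dimension for all randomized algorithms with finite-precision messages, including those that use coding and many local steps. The upper bound holds in every dimension and never uses an exact average. Thus multiplicative noise can slow convergence by a factor $BN$, and no rate better than $t^{-1/2}$ in the number of rounds $t$ holds uniformly in $N$.

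## 1. Introduction

Many distributed algorithms consist of two feedback loops. A local loop processes gradients, and a global loop drives the agents to consensus. Zhang et al. (2022) use this decomposition to analyze decentralized and federated algorithms together. They sample the loops at different rates and represent features such as link failures and partial participation as noise in the controllers.

### 1.1. Design Considerations and Challenges

**Additive and Multiplicative Noise.** In their framework, the variance of the consensus signal $u_g$ is at most $B_g\|u_g\|^2+\sigma_g^2$. In the comments after their Theorem 1, they observe that additive terms may change the order of convergence, whereas purely multiplicative noise preserves it. The constants in their descent assumption may depend on the number of agents.

**Generality of the Model.** One inequality covers mechanisms of different kinds. Symmetric link failures preserve the sum of the agents' states. Partial participation does not, but it delivers some messages exactly. The variance bound records neither fact.

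This leads to our question: *if an algorithm may rely only on unbiasedness and a relative variance bound, how fast can it converge?*

The closest earlier lower bounds concern other oracles. Huang et al. (2022) show that unbiased compression with variance parameter $B$ costs zero-respecting algorithms a factor $1+B$. For finite sums with individually smooth components, Peng et al. (2026) establish a factor $\sqrt N$. Appendix A discusses these and other related works.

### 1.2. Contributions of this work

All results concern the complete graph, exact gradients, $\sigma_g=0$, and assumptions A1–A3 below.

**1) Lower Bound.** In high dimension, i.i.d. Gaussian multiplicative noise forces every algorithm with finite-precision messages to use $\Omega(T+BT\min\{N,T\})$ rounds. We impose no linearity, span or zero-respecting condition. To our knowledge, this is the first lower bound for this noise model in which the slowdown is linear in $N$.

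**2) Matching Algorithm.** A multi-rate algorithm attains this bound against every unbiased controller with relative variance $B$, with no logarithmic loss.

**3) Limits of the Abstraction.** Table 1 compares three kinds of noise with the same variance bound. An analysis based on that bound alone cannot recover the rates in the first two rows.

| Noise in the consensus loop | Rounds | Source |
|---|---|---|
| Sum-preserving | $O(T+BT)$ | Proposition 1 (standard) |
| Sampling $P\le N/2$ identified agents, $B\asymp1/P$, exact initialization | $O(T+BT\sqrt N)$ | Tyurin & Richtárik (2023) |
| Arbitrary | $\Theta(T+BT\min\{N,T\})$ | Theorems 1 and 2 |

Table 1: Round complexity under unbiased noise of relative variance $B$.

## 2. Preliminaries

A network of $N\ge2$ agents minimizes $f(x)=\frac1N\sum_{i=1}^Nf_i(x)$ over $x\in\mathbb R^d$. For a stacked vector $\mathbf y=[y_1;\dots;y_N]$, write
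$$\bar y=\frac1N\sum_iy_i,\qquad |\mathbf y|^2=\frac1N\sum_i\|y_i\|^2,\qquad V(\mathbf y)=|\mathbf y-\mathbb 1\bar y|^2 .$$
Then $|\mathbf y|^2=\|\bar y\|^2+V(\mathbf y)$. The averaging matrix $R$ is defined by $R\mathbf y=\mathbb 1\bar y$.

**A 1 (Lipschitz gradient)** *Each $\nabla f_i$ is $L$-Lipschitz.*

**A 2 (Lower bounded functions)** *Each $f_i$ is bounded below, and $f(0)-\inf f\le\Delta$.*

**A 3 (Initial gradients)** *We have $\frac1N\sum_i\|\nabla f_i(0)\|^2\le L\Delta$.*

A3 only normalizes $\Delta$. For smooth, lower bounded losses, the choice $\Delta=\frac2N\sum_i(f_i(0)-\inf f_i)$ satisfies both A2 and A3.

**Definition 1 (Stationarity gap)** *Set $\operatorname{gap}(\mathbf x)=\|\nabla f(\bar x)\|^2+L^2V(\mathbf x)$. For a target $\epsilon>0$, set $T=L\Delta/\epsilon$.*

This is the gap of Zhang et al. (2022), with the consensus error rescaled to the units of a squared gradient. Theorem 1 bounds the first term alone, so it applies to either version.

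## 3. System Description

### 3.1. Multi-Rate Algorithms

An algorithm runs in epochs $0,\dots,t$, separated by $t$ communication rounds.

- **Local loop.** In each epoch, agent $i$ makes at most $Q$ adaptive queries $x\mapsto(f_i(x),\nabla f_i(x))$.
- **Global loop.** In each round, agent $i$ submits $y_i\in\mathbb R^d$ and receives block $i$ of $\tilde G_g(\mathbf y)$, a random version of $(I-R)\mathbf y$.

After epoch $t$, agent $i$ outputs $x_i$. Its queries, messages and output are arbitrary measurable functions of its own observations and a shared random seed. All problem parameters are known, and there is no other communication.

The algorithm has *word length* $b\in\mathbb N$ if every submitted coordinate lies in $2^{-b}\mathbb Z\cap[-2^b,2^b]$. Every floating-point format has this property for some $b$. Local computation and queries may use exact real numbers.

### 3.2. System Stochasticity

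The following property is PS1–PS2 of Zhang et al. (2022) for the global loop, with $B_g=B>0$ and $\sigma_g=0$.

**PS (Multiplicative noise)** *Conditionally on the past and on the input $\mathbf y$,*
$$\mathbb E\,\tilde G_g(\mathbf y)=(I-R)\mathbf y,\qquad \mathbb E\|\tilde G_g(\mathbf y)-(I-R)\mathbf y\|^2\le B\|(I-R)\mathbf y\|^2 .$$

Equivalently, agent $i$ observes
$$y_i-[\tilde G_g(\mathbf y)]_i=\bar y+\xi_i,\qquad \mathbb E\,\boldsymbol\xi=0,\qquad \mathbb E|\boldsymbol\xi|^2\le BV(\mathbf y). \tag{1}$$

Our lower bounds use one controller of the multiplicative form $\tilde G_g(\mathbf y)=(I+\mathcal W)(I-R)\mathbf y$. Every block row of $\mathcal W$ equals $-\sqrt{B/(Nd)}\,[\Xi_1,\dots,\Xi_N]$, where the $\Xi_i$ are standard Gaussian $d\times d$ matrices drawn afresh in each round. All agents then observe the same vector, which has the law of
$$Z=\bar y+\sqrt{BV(\mathbf y)/d}\;\zeta,\qquad \zeta\sim\mathcal N(0,I_d). \tag{2}$$
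We call (2) the *Gaussian controller*. It satisfies PS with equality, and its noise vanishes at consensus.

## 4. Complexity Analysis

We first bound the cost of computing one accurate average. Fix $n\ge2$ disjoint groups of $m\ge1$ agents each. Let $w_0,\dots,w_n$ be independent $\mathcal N(0,I_d/d)$ vectors, and define
$$\theta_i=\kappa\Big(w_0+\frac{w_i}4\Big),\qquad \kappa=\Big(1+\frac1{16n}\Big)^{-1/2},\qquad u=\frac1n\sum_{i=1}^n\theta_i . \tag{3}$$

**Lemma 1** *Give $\theta_i$ to the agents of group $i$, and give no data to the remaining agents. Suppose the agents use $t$ rounds of the Gaussian controller with word length $b$, and name at most $\Lambda$ points in total. If $\omega:=\log\frac1{7n\delta}\ge1$ and $\log\Lambda\le d/2$, then*
$$\mathbb P(\text{some named point is within }\delta\text{ of }u)\le\frac{8t}{Bn^2\omega}+\frac{4(1+t\log M)}d,$$
*where $M=1+N^2d\,16^b$.*

Accuracy of order $1/n$ requires about $d$ nats from each of the $n$ groups. One round supplies about $d/(Bn)$ nats in total. This accounts for the cost $Bn^2$.

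Next we build losses that require $K$ such averages in sequence. Draw $K$ independent copies $(w_{k,i},\theta_{k,i},u_k)$ of (3), called *stages*. Put $\ell=100n$ and $\eta=c_0/(K\ell)^2$, where $c_0$ is a small absolute constant. Define
$$\psi(s)=\max\{0,\min\{2s,\,s+1,\,\ell\}\},\qquad h(s)=\int_0^s\psi,\qquad c_S=\ell\sum_{k\in S}u_k\quad(S\subseteq[K]).$$
Let $\chi(r)$ equal $1$ on $[0,2]$, $1-(r-2)^2/2$ on $[2,3]$, $(4-r)^2/2$ on $[3,4]$, and $0$ for $r\ge4$. With $\max\emptyset=0$, set $F_i=\Phi_i+\Psi_i$, where
$$\begin{aligned}\Phi_i(x)&=\tfrac12\|x\|^2-\sum_{k=1}^Kh\Big(\langle\theta_{k,i},x\rangle-\eta\sqrt{1+\|x\|^2}\Big),\\ \Psi_i(x)&=-\frac1{12}\sum_{S\subseteq[K-1]}\chi(\|x-c_S\|)\,\langle\theta_{\max S+1,\,i},\,x-c_S\rangle .\end{aligned} \tag{4}$$

Write $F,\Phi,\Psi$ for the averages over $i\in[n]$. We say that $x$ *reaches level* $k$ if $\|x-c_S\|<4$ for some $S$ with $\max S=k$.

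The function $\Phi$ has small gradient only near the points $c_S$. Each term of $\Psi_i$ is a gate that removes one of these stationary regions and reveals the next stage. Entering a gate at level $k$ requires knowing $u_k$ to accuracy $4/\ell$.

Let $\mathcal A$ be the event that the matrix with columns $w_{k,i}$ has full column rank and all its singular values in $[1-\eta,1+\eta]$.

**Lemma 2** *On $\mathcal A$, the following hold.*

**(A)** *Each $F_i$ is bounded below, has a $6$-Lipschitz gradient, and satisfies $\|\nabla F_i(0)\|\le1$.*

**(B)** *We have $F(0)-\inf F\le2K\ell$.*

**(C)** *If $\|\nabla F(x)\|\le1/100$, then $x$ reaches level $K$.*

Each stage uses $O(n)$ of the available decrease and costs $\Omega(1+Bn^2)$ rounds. Optimizing over $n$ gives the main result.

**Theorem 1** *There are absolute constants $c,T_0>0$ and a polynomial $d_0$ with the following property. Let $N\ge2$, $B>0$, $T\ge T_0$, $b,Q\ge1$, and $d\ge d_0(N,T,B)\,(b+\log Q)$. Consider any algorithm with word length $b$ and at most $Q$ queries per agent and epoch that uses*
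$$t\le c\,T\big(1+B\min\{N,T\}\big)$$
*rounds of the Gaussian controller. Then there are losses satisfying A1–A3 on which its output has $\|\nabla f(\bar x)\|^2>\epsilon$ with probability at least $2/3$.*

The proofs are in Appendix B. We make three comments.

1) For $T\ge N$, the bound is $\Omega((1+BN)T)$. An $O(1/t)$ guarantee based on PS alone must therefore carry the factor $1+BN$.

2) For $N\ge T$, the bound is $\Omega(T+BT^2)$. This is the $t^{-1/2}$ behavior usually associated with additive noise, although neither loop has any.

3) The parameters $b$ and $Q$ affect only the dimension. The bound persists whenever $b+\log Q=o(d)$, so sampling the local loop faster does not remove it.

## 5. Algorithm Design

### 5.1. An Optimal Multi-Rate Algorithm

For $\beta>0$, let $\mathrm{Avg}(\mathbf y)$ submit the same input $\lceil B/\beta\rceil$ times and return to each agent the mean of its observations. By (1), conditionally on the past,
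$$\mathrm{Avg}(\mathbf y)=\mathbb 1\bar y+\boldsymbol\xi,\qquad \mathbb E\,\boldsymbol\xi=0,\qquad \mathbb E|\boldsymbol\xi|^2\le\beta V(\mathbf y). \tag{5}$$

Set $J=\lceil16T\rceil$, $p=\min\{N,J\}$ and $\beta=1/(80p)$, and write $g_i^r=\nabla f_i(x_i^r)$. Starting from $\mathbf x^0=0$ and $\mathbf v^0=\mathrm{Avg}(\mathbf g^0)$, iterate
$$\begin{aligned}\mathbf x^{r+1}&=\mathrm{Avg}(\mathbf x^r-\mathbf v^r/L),\\ \mathbf v^{r+1}&=\begin{cases}\mathrm{Refresh}(\mathbf g^{r+1}),&N\text{ divides }r+1,\\ \mathbf v^r+\mathrm{Avg}(\mathbf g^{r+1}-\mathbf g^r),&\text{otherwise.}\end{cases}\end{aligned} \tag{6}$$
The output is $\mathbf x^r$ for a shared uniform index $r\in\{0,\dots,J-1\}$.

The tracker $\mathbf v$ accumulates noise, and the slow loop must remove it without an exact average. For this purpose, agent $i$ stores a copy $z_i^j$ of a reference vector for each agent $j$. All copies start at zero.

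**Refresh$(\mathbf g)$:**

1. For each $j$ in turn, agent $j$ inputs $N(g_j-z_j^j)$ to $\mathrm{Avg}$, and the others input $0$. Add the result to $\mathbf z^j$. Then apply $\mathbf z^j\leftarrow\mathrm{Avg}(\mathbf z^j)$ three times.
2. Apply $\mathrm{Avg}$ $N$ times to the input $(g_j-z_j^j)_{j\in[N]}$, and let $\mathbf q$ be the mean of the results. Return $\mathbf q+\frac1N\sum_j\mathbf z^j$.

The references need only approximate the gradients roughly, provided the agents agree on them accurately. Agreement is cheap because the noise vanishes at consensus.

**Theorem 2** *Let $d\ge1$, $N\ge2$, $B>0$ and $T\ge1$. Under A1–A3 and any controller satisfying PS, algorithm (6) achieves $\mathbb E\operatorname{gap}\le\epsilon/4$. It uses $J$ gradients per agent and at most*
$$7J\lceil80Bp\rceil=O\big(T+BT\min\{N,T\}\big)$$
*rounds. A version with word length $b_0+\lceil\log_2d\rceil$, where $b_0$ does not depend on $d$, achieves $\operatorname{gap}\le\epsilon$ with probability at least $2/3$ in the same number of rounds.*

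For large $d$, the finite-precision version belongs to the class covered by Theorem 1. The two theorems therefore match up to absolute constants.

### 5.2. Two Case Studies

The first case shows that the dependence on $N$ comes from noise that moves the average.

**Proposition 1 (Sum-preserving noise)** *In the setting of Theorem 2, suppose also that $\sum_i\xi_i=0$ in (1) almost surely. Then gradient tracking with repeated communication achieves $\mathbb E\operatorname{gap}\le\epsilon/4$ in $O((1+B)T)$ rounds.*

The second case concerns linear convergence on perfectly conditioned problems.

**Corollary 1 (Quadratic losses)** *Let $f_i(x)=\frac12\|x-\theta_i\|^2$ with $\|\theta_i\|\le2$, and let $\epsilon\le(20N)^{-2}$. Fix a word length and take $d$ sufficiently large. Under the Gaussian controller, reaching $\operatorname{gap}\le\epsilon$ with probability $2/3$ on all such problems requires more than*
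$$\frac{BN^2}{128}\log\frac1{7N\sqrt\epsilon}$$
*rounds. With real-valued messages, $O(N(1+BN)\log(1/\epsilon))$ rounds achieve $\mathbb E\operatorname{gap}\le\epsilon$ under any controller satisfying PS.*

Without noise, one round solves these problems. Appendix C proves the results of this section.

## 6. Conclusion

We have determined the worst-case round complexity of smooth nonconvex optimization under unbiased multiplicative consensus noise on the complete graph. The two moment conditions permit an $O(1/t)$ rate, at the price of a factor $1+BN$. A framework that aims at better constants must record more about the noise, such as whether it preserves the sum.

The lower bound needs high dimension and finite word length, and our algorithm stores $N$ vectors per agent. We do not determine the complexity in low dimension, on sparse graphs, or with bounded memory.

## A. Related Works

**The noise model.** Ni & Li (2013) study linear consensus protocols under multiplicative noise. Szlendak et al. (2022) introduce the variance bound in (1) for compressors, under the name *input variance*. The algorithm they analyze also uses occasional exact averages, which our model does not provide. Jha et al. (2021) prove lower bounds for convex optimization over a channel with additive noise.

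**Hard functions.** Chains of hidden random directions are due in this setting to Carmon et al. (2020) and Arjevani et al. (2023). Peng et al. (2026) spread each hidden direction over the components of a finite sum and use gates to order the stages. Our construction shares that outline. Here, however, every group knows a vector strongly correlated with the current direction, and the gate demands that direction to accuracy $O(1/n)$.

**Information bounds.** Conditioning on the data outside a cut follows Ayaso et al. (2010) and Xu & Raginsky (2017). The latter also use small-ball probabilities. Lemma 1 sums over all single-group cuts, so that the dispersion of the messages cancels against the noise variance.

Quadratic dependence on $N$ is known for other reasons in memoryless averaging on a line (Olshevsky & Tsitsiklis, 2010) and in finite sums with hidden indices (Arjevani et al., 2020). Our agents have unlimited memory, know their identities, and all take part in every round.

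**Algorithms.** The fast loop of (6) is the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018). Learning reference vectors from noisy differences follows Mishchenko et al. (2019). The additional difficulty here is that the agents receive different versions of each reference. Proposition 1 is a routine analysis of gradient tracking (Di Lorenzo & Scutari, 2016), included for comparison.

## B. Proofs for Section 4

### B.1. Proof of Lemma 1

Condition on the seed. In this proof, $a$ indexes agents and $G_i$ denotes group $i$.

*Small balls.* Given $w_0$ and all $w_j$ with $j\ne i$, the vector $\theta_i$ is an isotropic Gaussian with coordinate variance $\kappa^2/(16d)\ge1/(17d)$. A ball of radius $r$ has volume at most $(2\pi er^2/d)^{d/2}$. Its conditional probability is therefore at most
$$(17er^2)^{d/2}\le(7r)^d. \tag{7}$$

*Influence of one group.* Let $\mu_i$ be the mean of the messages outside $G_i$. Then $\bar y-\mu_i=\frac1{N-m}\sum_{a\in G_i}(y_a-\bar y)$. By Cauchy–Schwarz and $m\le N/n\le N/2$,
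$$\sum_{i=1}^n\|\bar y-\mu_i\|^2\le\frac{mN}{(N-m)^2}V(\mathbf y)\le\frac4nV(\mathbf y). \tag{8}$$

*Reference laws.* The number $N^24^bV(\mathbf y)$ is an integer in $[0,N^2d16^b]$. Hence $V(\mathbf y)$ lies in a fixed set of $M$ values. Let $P$ be the joint law of $(w_0,\dots,w_n)$ and the transcript $(V_r,Z_r)_{r\le t}$, where $V_r$ is the value of $V$ in round $r$.

Define $P_i$ by drawing the $w$'s as before and changing each round as follows. Draw $V_r$ uniformly from the $M$ values. Then draw $Z_r\sim\mathcal N(\mu_i,(BV_r/d)I_d)$, where $\mu_i$ is computed from the messages that the algorithm prescribes. Under $P_i$, the transcript is generated without using $w_i$.

In the chain rule for $\mathrm{KL}(P\|P_i)$, each $V_r$ contributes $\log M$. If $V_r>0$, then $Z_r$ contributes $d\|\bar y-\mu_i\|^2/(2BV_r)$. If $V_r=0$, then $\bar y=\mu_i$ under $P$, and $Z_r$ contributes nothing. By (8),
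$$\sum_{i=1}^n\mathrm{KL}(P\|P_i)\le t\Big(\frac{2d}{Bn}+n\log M\Big). \tag{9}$$

*Testing.* Let $E_i$ be the event that an agent outside $G_i$ names a point within $\delta$ of $u$. On this event, $\theta_i$ lies in one of at most $\Lambda$ balls of radius $n\delta$. Their centers are determined by the transcript and the other groups' data. Thus (7) gives
$$P_i(E_i)\le\Lambda e^{-\omega d}\le e^{-\omega d/2}.$$
Data processing for the indicator of $E_i$ yields
$$P(E_i)\,\omega d/2\le\mathrm{KL}(P\|P_i)+\log2 .$$

If any agent names a point within $\delta$ of $u$, at least $n-1\ge n/2$ of the events $E_i$ occur. The probability of this is at most $\frac2n\sum_iP(E_i)$. Applying (9) and $\omega\ge1$ finishes the proof. ∎

### B.2. Proof of Lemma 2

*Part (A).* On $\mathcal A$, the matrix $[\theta_{1,i},\dots,\theta_{K,i}]$ has norm at most $1.1$. So the vector of the $K$ arguments of $h$ in (4) has a Jacobian of norm at most $1.1+\eta\sqrt K\le1.2$. The function $\psi$ is $2$-Lipschitz with values in $[0,\ell]$, and the Hessian of $\sqrt{1+\|x\|^2}$ has norm at most $1$. Hence $\nabla\Phi_i$ has Lipschitz constant at most $1+2(1.2)^2+K\ell\eta\le5$.

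Since $|\chi'|\le1$ and $\chi'$ is $1$-Lipschitz, the gradient of $y\mapsto\chi(\|y\|)\langle\theta,y\rangle$ is bounded by $5\|\theta\|$ and is $6\|\theta\|$-Lipschitz. Distinct centers $c_S$ are at least $\ell(1-\eta)\ge100$ apart, so the gates have disjoint supports. Thus $\nabla\Psi_i$ is $1$-Lipschitz and has norm at most $1$.

Finally, $F_i(x)-\frac12\|x\|^2$ is Lipschitz, so $F_i$ is coercive. Direct evaluation gives $F_i(0)=0$ and $\nabla F_i(0)=-\theta_{1,i}/12$.

*An orthonormal model.* By polar decomposition, the matrix of the $w_{k,i}$ is within $\eta$, in operator norm, of a matrix with orthonormal columns. Build $\theta^\circ,u^\circ,c^\circ_S$ from those columns. Define $F^\circ=\Phi^\circ+\Psi^\circ$ by averaging (4) with these vectors and with $\eta=0$.

The vectors $u_k^\circ$ are orthonormal. The vectors $e_{k,i}=\theta^\circ_{k,i}-u^\circ_k$ are orthogonal to all of them and satisfy
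$$\sum_ie_{k,i}=0,\qquad\sum_{k,i}\langle e_{k,i},y\rangle^2\le\|y\|^2/16\quad\text{for all }y.$$
The matrix of all the $\theta^\circ_{k,i}$ has squared norm $\kappa^2(n+1/16)=n$.

Write $x=\sum_ks_ku_k^\circ+x_\perp$, with $x_\perp$ orthogonal to every $u_k^\circ$. Then $\nabla\Phi^\circ(x)=\alpha-\rho$, where
$$\alpha=\sum_k(s_k-\psi(s_k))u_k^\circ+x_\perp,\qquad \rho=\frac1n\sum_{k,i}\big[\psi(s_k+\langle e_{k,i},x_\perp\rangle)-\psi(s_k)\big]\theta^\circ_{k,i}.$$
The preceding bounds give
$$\|\rho\|\le\frac{\sqrt n}n\cdot2\cdot\frac{\|x_\perp\|}4\le\frac{\|x_\perp\|}2\le\frac{\|\alpha\|}2. \tag{10}$$

Suppose that $\|\nabla F^\circ(x)\|\le1/50$. Since $\|\nabla\Psi^\circ\|\le5/12$, inequality (10) gives $\|\alpha\|\le2(1/50+5/12)<1$. Whenever $|s-\psi(s)|<1$, this quantity equals $\operatorname{dist}(s,\{0,\ell\})$. Therefore $\|x-c_S^\circ\|=\|\alpha\|<1$ for some $S\subseteq[K]$.

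We claim that $K\in S$. Otherwise, put $k=\max S+1$. The cutoff of gate $S$ equals $1$ near $x$, so
$$\nabla F^\circ(x)=\alpha-\rho-u_k^\circ/12.$$
By (10), the component of this vector orthogonal to all the $u_j^\circ$ has norm at least $\|x_\perp\|/2$. Hence $\|\rho\|\le\|x_\perp\|/2\le1/50$. Also $|s_k|<1$, so $s_k-\psi(s_k)\le0$. It follows that
$$\langle u_k^\circ,\nabla F^\circ(x)\rangle\le\frac1{50}-\frac1{12}<-\frac1{50},$$
a contradiction. This proves the claim.

To bound the values, use $h(s+r)\le h(s)+\psi(s)r+r^2$ and $\sum_ie_{k,i}=0$. These give
$$\Phi^\circ(x)\ge\sum_k\Big(\frac{s_k^2}2-h(s_k)\Big)+\Big(\frac12-\frac1{16n}\Big)\|x_\perp\|^2\ge-K(\ell-1).$$
Since $|\Psi^\circ|\le1/3$, we obtain $F^\circ\ge-K\ell$.

*Parts (B) and (C).* We have $\|\nabla F(x)-x\|\le1.2K\ell+1$. So every point with $\|\nabla F(x)\|\le1$, including every minimizer, lies in the ball $\|x\|\le2K\ell$.

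Moreover, $\|\theta_{k,i}-\theta_{k,i}^\circ\|\le2\eta$ and $\|c_S-c_S^\circ\|\le\eta\ell\sqrt K$. On the ball, each argument of $h$ therefore differs between $F$ and $F^\circ$ by at most $7\eta K\ell$, and its gradient differs by at most $3\eta$. At any point, at most one index $S$ gives an active gate in either function. Summing these differences yields
$$|F-F^\circ|+\|\nabla F-\nabla F^\circ\|\le C\eta K^2\ell^2=Cc_0$$
on the ball, with $C$ an absolute constant.

Choose $c_0$ so that $Cc_0\le1/100$. Then (B) follows from $F^\circ\ge-K\ell$. If $\|\nabla F(x)\|\le1/100$, then $\|\nabla F^\circ(x)\|\le1/50$. By the claim, $x$ is within $1$ of some $c_S^\circ$ with $K\in S$, and hence within $2$ of $c_S$. This proves (C). ∎

### B.3. Proof of Theorem 1

*Scaling.* Let $C_1=4.8\cdot10^7$ and $T_0=4C_1$. Fix an integer $n$ with $2\le n\le\min\{N,T/(2C_1)\}$, and set
$$m=\lfloor N/n\rfloor,\qquad K=\Big\lfloor\frac T{C_1n}\Big\rfloor\ge2,\qquad t_0=\Big\lfloor\frac{Bn^2}{128}\Big\rfloor,\qquad\lambda=\frac{1200\sqrt\epsilon}L .$$
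Give each agent of group $i$ the loss $\frac{L\lambda^2}6F_i(x/\lambda)$. Give the remaining agents the zero loss.

On $\mathcal A$, Lemma 2 gives A1. It also gives $f(0)-\inf f\le C_1Kn\epsilon/L\le\Delta$ and bounds each squared initial gradient by $200^2\epsilon\le L\Delta$. Thus A2 and A3 hold.

At least half of the agents belong to a group, so $\|\nabla f(x)\|\ge100\sqrt\epsilon\,\|\nabla F(x/\lambda)\|$. By Lemma 2(C), $\|\nabla f(\bar x)\|^2\le\epsilon$ is possible only if $\bar x/\lambda$ reaches level $K$. From now on, we divide all queries and outputs by $\lambda$.

We show that the algorithm fails whenever
$$t\le(K-1)(t_0+1)/2. \tag{11}$$

*Auxiliary runs.* Let $F_i^k$ be obtained from (4) by keeping only the $h$-terms of stages $1,\dots,k$ and the gates with $S\subseteq[k-1]$. This function depends on stage $k$ only through $\theta_{k,i}$, and it does not depend on later stages.

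Extend the algorithm beyond epoch $t$ by zero messages and no queries. We define runs $1,\dots,K-1$, all with the same seed and the same noise vectors $\zeta_1,\zeta_2,\dots$ in (2). Put $\tau_0=0$.

- Run $k$ copies run $k-1$ before epoch $\tau_{k-1}$. From the start of that epoch onward, it answers queries using $F_i^k$.
- The time $\tau_k$ is the first epoch, no earlier than $\tau_{k-1}$, in which a query of run $k$ reaches level $k$. It is $\infty$ if there is none.

Run $k$ is independent of all stages after $k$.

*Most stages are slow.* Call stage $k$ *fast* if $\tau_{k-1}<\infty$ and $\tau_k\le\tau_{k-1}+t_0$. The event $\{\tau_{k-1}=r\}$ is determined by the seed, the stages before $k$, and $\zeta_1,\dots,\zeta_r$. Condition on these variables. Stage $k$ and the later noise vectors retain their original laws.

Epochs $r,\dots,r+t_0$ of run $k$ then form a protocol of the kind in Lemma 1. For each query $x$, let the querying agent name the points $(x-c_S)/\ell$ for all $S\subseteq[k-1]$. This gives at most $\Lambda=2^KNQ(t_0+1)$ points. If $x$ reaches level $k$, one of them is within $\delta=4/\ell$ of $u_k$.

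Here $7n\delta=0.28<1/e$. Suppose that
$$\log\Lambda\le d/2,\qquad 4(1+t_0\log M)/d\le1/16. \tag{12}$$
Then Lemma 1 shows that each stage is fast with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$, fewer than half of the stages $1,\dots,K-1$ are fast. In that case, (11) gives $\tau_{K-1}>t$.

*Later stages stay hidden.* Let $\mathcal B$ be the following event: for some $k<j\le K$, a point $x$ that is a query or the mean output of run $k$ either reaches level $j$ or satisfies $\langle\theta_{j,i},x\rangle>\eta\|x\|$ for some $i$.

Stage $j$ is independent of run $k$ and of all earlier stages, jointly. The Gaussian tail bound and (7) give
$$\mathbb P(\mathcal B)\le K^2\big(NQ(t+1)+1\big)\big(ne^{-\eta^2d/4}+2^Ke^{-d}\big).$$

For $q\le d$, the singular values of a standard Gaussian $d\times q$ matrix lie in $[\sqrt d-\sqrt q-s,\sqrt d+\sqrt q+s]$ with probability at least $1-2e^{-s^2/2}$ (Davidson & Szarek, 2001). Hence $\mathbb P(\mathcal A^c)\le2e^{-\eta^2d/8}$ once $d\ge4K(n+1)/\eta^2$.

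Since $\log M=O(b+\log(Nd))$, a suitable polynomial $d_0$ ensures both (12) and $\mathbb P(\mathcal A^c)+\mathbb P(\mathcal B)\le1/12$.

*Comparison with the true run.* Suppose that $\tau_{K-1}>t$ and that $\mathcal B$ does not occur. In an epoch $r\in[\tau_{k-1},\tau_k)$, run $K-1$ agrees with run $k$. Its queries reach no level $j\ge k$ and activate no $h$-term of a stage $j>k$. So $F_i^k$ and $F_i$ have the same values and gradients at these queries.

By induction on the queries, run $K-1$ is the true run. Its mean output does not reach level $K$.

Thus, with probability at least $3/4-1/12=2/3$, the event $\mathcal A$ holds and $\|\nabla f(\bar x)\|^2>\epsilon$. By averaging, some fixed instance in $\mathcal A$ causes failure with probability at least $2/3$.

*Choice of $n$.* We have $K-1\ge T/(3C_1n)$. So (11) holds whenever
$$t\le\frac T{6C_1}\max\Big\{\frac1n,\frac{Bn}{128}\Big\}.$$
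Taking the better of $n=2$ and $n=\min\{N,\lfloor T/(2C_1)\rfloor\}$ proves the theorem. ∎

## C. Proofs for Section 5

All sums over $r$ run from $0$ to $J-1$. Define
$$\mathcal E=\sum_r\mathbb E|\mathbf v^r-\mathbb 1\bar g^r|^2,\qquad\mathcal S=\sum_r\mathbb E|\mathbf g^{r+1}-\mathbf g^r|^2 .$$
The vectors $\mathbf x^J$ and $\mathbf g^J$ are used only in the analysis. All second moments are finite, by induction from A1 and (5).

### C.1. Descent

**Lemma 3** *Suppose that $\mathbf x^r$ follows (6) with $\beta\le1/4$, and that*
$$\mathcal E\le(|\mathbf g^0|^2+\mathcal S)/40. \tag{13}$$
*Then $\sum_r\mathbb E\operatorname{gap}(\mathbf x^r)\le4L\Delta$.*

*Proof.* Write $\mathbf x^{r+1}=\mathbb 1(\bar x^r-\bar v^r/L)+\boldsymbol\xi^r$, and set $\mathcal X=L^2\sum_r\mathbb E|\boldsymbol\xi^r|^2$. Since $V(\mathbf x^0)=0$ and $V(\mathbf x^{r+1})\le|\boldsymbol\xi^r|^2$, we have $L^2\sum_r\mathbb EV(\mathbf x^r)\le\mathcal X$.

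By (5), $\mathcal X\le2\beta(\mathcal X+\mathcal E)$, so $\mathcal X\le\mathcal E$. Together with A1, this gives
$$\sum_r\mathbb E\|\bar v^r-\nabla f(\bar x^r)\|^2\le2\mathcal E+2\mathcal X\le4\mathcal E .$$

Smoothness and the conditional unbiasedness of $\boldsymbol\xi^r$ yield
$$\mathbb Ef(\bar x^{r+1})\le\mathbb E\Big[f(\bar x^r)-\frac{\|\nabla f(\bar x^r)\|^2}{2L}+\frac{\|\bar v^r-\nabla f(\bar x^r)\|^2}{2L}+\frac L2|\boldsymbol\xi^r|^2\Big].$$
Hence $\mathcal G:=\sum_r\mathbb E\|\nabla f(\bar x^r)\|^2\le2L\Delta+5\mathcal E$.

Next, $\mathbb E|\mathbf x^{r+1}-\mathbf x^r|^2=\mathbb E\big[V(\mathbf x^r)+\|\bar v^r\|^2/L^2+|\boldsymbol\xi^r|^2\big]$. By A1,
$$\mathcal S\le2\mathcal X+2\mathcal G+8\mathcal E\le4L\Delta+20\mathcal E.$$
Substituting into (13) and using A3 gives $\mathcal E\le L\Delta/4$. The sum of the expected gaps is therefore at most $\mathcal G+\mathcal X\le2L\Delta+6\mathcal E\le4L\Delta$. ∎

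### C.2. The Slow Loop

Define
$$\rho_j=\|g_j-z_j^j\|^2,\qquad D_j=|\mathbf z^j-\mathbb 1z_j^j|^2,\qquad U_j=\rho_j+\frac N\beta D_j,\qquad U=\frac1N\sum_jU_j .$$

**Lemma 4** *Let $\beta=1/(80N)$. Let $U'$ be the value of $U$ after $\mathbf v=\mathrm{Refresh}(\mathbf g)$. Conditionally on the past,*
$$\mathbb EU'\le U/4,\qquad\mathbb E|\mathbf v-\mathbb 1\bar g|^2\le(\beta/N)\,\mathbb EU' .$$

*Proof.* Fix $j$ and track $\mathbf e=\mathbf z^j-\mathbb 1g_j$. The first input in step 1 has mean $g_j-z_j^j$ and satisfies $V\le N\rho_j$. After the result is added, $\mathbf e$ equals the old value of $\mathbf z^j-\mathbb 1z_j^j$ plus centered noise. Thus
$$\mathbb E|\mathbf e|^2\le D_j+\beta N\rho_j\le U_j/80 .$$

By (5), each of the next three calls multiplies $\mathbb EV(\mathbf e)$ by at most $\beta$ and does not increase $\mathbb E|\mathbf e|^2$. At the end,
$$D_j'=V(\mathbf e)+\|e_j-\bar e\|^2\le2NV(\mathbf e),\qquad\rho_j'=\|e_j\|^2\le2|\mathbf e|^2+2D_j' .$$
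Consequently,
$$\mathbb EU_j'\le\big[2+2N(2+N/\beta)\beta^3\big]\frac{U_j}{80}\le\frac{U_j}4 .$$

In step 2, with the updated references,
$$\mathbf v-\mathbb 1\bar g=\frac1N\sum_j(\mathbf z^j-\mathbb 1z_j^j)+\boldsymbol\xi.$$
Here $\boldsymbol\xi$ is conditionally centered, with $\mathbb E|\boldsymbol\xi|^2\le\frac\beta N\cdot\frac1N\sum_j\rho_j'$. By convexity, the first term has squared norm at most $\frac1N\sum_jD_j'$. Adding the two bounds proves the second claim. ∎

### C.3. Proof of Theorem 2

*Accuracy.* The initial tracking error has second moment at most $\beta|\mathbf g^0|^2$. Each ordinary update adds conditionally centered noise, which increases this moment by at most $\beta\,\mathbb E|\mathbf g^{r+1}-\mathbf g^r|^2$.

Refreshes occur only if $J>N$, and then $p=N$. Let $U^s$ be the value of $U$ just after refresh $s$, and put $U^0=|\mathbf g^0|^2$. Just before refresh $s+1$, the value is at most $2U^s+2|\mathbf g^{(s+1)N}-\mathbf g^{sN}|^2$. Lemma 4 gives
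$$\mathbb EU^{s+1}\le\tfrac12\mathbb EU^s+\tfrac12\mathbb E|\mathbf g^{(s+1)N}-\mathbf g^{sN}|^2 .$$
Summing and applying Cauchy–Schwarz yields $\sum_{s\ge1}\mathbb EU^s\le|\mathbf g^0|^2+N\mathcal S$.

Every contribution to the tracking error lasts for at most $p$ iterations. Therefore
$$\mathcal E\le p\Big[\beta|\mathbf g^0|^2+\beta\mathcal S+\frac\beta N\big(|\mathbf g^0|^2+N\mathcal S\big)\Big]\le\frac{|\mathbf g^0|^2+\mathcal S}{40}.$$
By Lemma 3, the output has expected gap at most $4L\Delta/J\le\epsilon/4$.

*Rounds.* There are at most $J/N$ refreshes, each with $5N$ calls to $\mathrm{Avg}$. The other updates use at most $2J$ calls. Each call takes $\lceil80Bp\rceil$ rounds, which gives the stated total.

*Finite precision.* Round each submitted coordinate to a neighboring point of $2^{-b}\mathbb Z$, independently and without bias. Then (5) holds with the variance bound $\beta V(\mathbf y)+\vartheta$, where $\vartheta=(1+B)d4^{-b}$.

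The preceding proofs combine finitely many inequalities that are linear in second moments. The bound on the expected gap therefore increases by at most $C'\vartheta$, where $C'$ depends only on $N,J,L$.

For $\vartheta\le1$, induction using (5) and $\|\nabla f_i(x)\|\le\sqrt{NL\Delta}+L\|x\|$ bounds the second moment of every message by a constant depending only on $N,J,L,\Delta$.

Take $b=b_0+\lceil\log_2d\rceil$ with $b_0$ large and independent of $d$. Then $C'\vartheta\le\epsilon/20$. By Markov's inequality, we can also ensure that some submitted coordinate leaves $[-2^b,2^b]$ with probability at most $1/30$. Truncate such coordinates. The resulting algorithm has word length $b$ and fails with probability at most $3/10+1/30=1/3$. ∎

### C.4. Proofs for the Case Studies

*Proposition 1.* Take $\beta=1/100$, and replace the tracker update in (6) by
$$\mathbf v^{r+1}=\mathrm{Avg}(\mathbf v^r+\mathbf g^{r+1}-\mathbf g^r).$$
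Since the noise preserves sums, $\bar v^r=\bar g^r$ for all $r$. Summing (5) gives $\mathcal E\le\beta|\mathbf g^0|^2+2\beta(\mathcal E+\mathcal S)$, which implies (13). Lemma 3 applies, and the algorithm uses at most $2J\lceil100B\rceil$ rounds. ∎

*Corollary 1.* For these losses, $L=1$ and $\operatorname{gap}(\mathbf x)=|\mathbf x-\mathbb 1\bar\theta|^2$. Success therefore requires some agent's output to be within $\sqrt\epsilon$ of $\bar\theta$.

Draw the $\theta_i$ from (3) with $n=N$. Apply Lemma 1 with $\Lambda=N$ and $\delta=\sqrt\epsilon$, noting that $7N\sqrt\epsilon\le0.35<1/e$. For $t\le BN^2\omega/128$ and large $d$, the success probability is at most $1/8$. The probability that some $\|\theta_i\|$ exceeds $2$ tends to zero with $d$. Hence some admissible instance causes failure with probability at least $2/3$.

For the upper bound, agent $i$ obtains $\theta_i=-\nabla f_i(0)$. The agents then apply $\mathrm{Refresh}(\boldsymbol\theta)$ $s$ times with $\beta=1/(80N)$. By Lemma 4, the last output has expected gap at most $4^{1-s}$. Each application takes $5N\lceil80BN\rceil$ rounds. ∎
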